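# RecReg Revisited: A Short Convergence Proof and a Corrected Safety Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Shielding protects a Reinforcement Learning (RL) agent by replacing risky actions with those of a backup policy. The main theorem of Goodall and Belardinelli's RecReg framework makes two claims for each of three operation modes: the task values converge to the restricted optimum, and the deployed policy is safe with probability at least $1-\epsilon$. As printed, the theorem is false. A four-state example refutes the safety claim, and convergence can fail in the model-free mode. In this paper we give a short, self-contained proof of a corrected theorem for all three modes, and we show that none of the corrections can be dropped. Convergence follows from one lemma about scalar averages, and safety from one inequality.

## 1 Introduction

Safe RL asks an agent to collect reward while respecting a formal requirement. A *shield* enforces the requirement by checking each proposed action [2], and a *recovery-based* shield hands control to a backup policy when the check fails [3].

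Goodall and Belardinelli [1] develop this idea for regular safety properties. Their algorithm, RecReg, may learn the backup policy, the safety check and the task policy at the same time. Its main guarantee is [1, Theorem 3]. The proof there uses a decomposition into recurrent classes, a stochastic shortest path argument, and three appeals to stochastic approximation theory [4]. We know of no other proof. We ask: *how little is needed to analyse this algorithm?*

**Contributions.** We cannot prove the printed statement, because it has counterexamples (Section 4). We prove the following instead (Theorem 2).

- **Convergence** holds in the Exact and ModelBased modes under the hypotheses of [1]. In the ModelFree mode it holds when the finite-horizon assumption is strict and covers time-dependent policies. Both changes are needed.
- **Safety** holds with probability at least $(1-\epsilon)^2$ under the budget condition of [1], and this constant is optimal. The claimed bound $1-\epsilon$ holds once the risk of the initial state is charged to the budget.

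The proof uses no result of [1] and no convergence theorem for Q-learning or stochastic approximation. Each table entry is a running average, so its limit points lie between the lower and upper limits of its expected targets. We apply this fact to each table in turn. We need neither convergence of the backup policy nor uniqueness of the fixed point of its Bellman operator. Uniqueness is asserted in [1, Appendix A.7], but it fails, since a safe sink can be given any value.

**Related work.** Our averaging lemma is a variant of a classical one [5, Lemma 1], and proving such lemmas through martingale tails is standard (see, e.g., [6]). Tsitsiklis [5] also treats monotone operators with a unique fixed point. Regehr and Ayoub [7] give an elementary proof for discounted Q-learning. Chang and Bansal [8] treat maximal reachability without non-terminal end components, using a weighted norm. We borrow the comparison of upper and lower limits through a maximum principle from Barles and Souganidis [9]. Singling out the states of zero risk is standard in model checking [10].

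Step-wise risk budgets and union bounds appear in [11, 12]. In [12] the initial states have zero risk under the backup policy, so our counterexample does not apply there. Heck et al. [13] show that other local shields miss global safety bounds. They also measure increases of the minimal risk against the slack left at the initial state, and our safety proof tracks the same quantity.

## 2 Preliminaries

**Product MDP.** As in [1], we work in the product of a finite Markov Decision Process (MDP) with an automaton for the bad prefixes of the safety property. It has states $X$, actions $A$, kernel $P$, rewards $R$ and unsafe states $F\subseteq X$. The set $F$ is absorbing, because every extension of a bad prefix is bad. An episode of length $T\le\infty$ is *safe* if it avoids $F$. For a pair $z=(x,a)$ we write $Pf(z)=\sum_yP(y\mid z)f(y)$.

**Probabilistic safe sets.** Let $v^\pi(x)$ be the probability that the policy $\pi$ reaches $F$ from $x$. Let $p^\pi(x,a)$ be the same probability when the first action is $a$, and let $p_h^\pi(x,a)$ be its analogue for reaching $F$ within $h$ steps. Define
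$$p_0(x,a)=\mathbf 1_F(x),\qquad p_{h+1}=P\big(\min_a p_h(\cdot,a)\big).$$
By induction, $p_h$ is the minimum of $p_h^\pi$ over all policies, including time-dependent ones. The sequence increases to a limit $p$. With $v=\min_a p(\cdot,a)$, we have $p=Pv$ and $v=1$ on $F$. Moreover $p\le p^\pi$ and $v\le v^\pi$ for every $\pi$.

Call $\beta:X\to A$ *safest* if $p(x,\beta(x))=v(x)$ for all $x$. Under such a policy $v(x_t)$ is a martingale that dominates $\mathbf 1_F(x_t)$, so $v^\beta\le v$. Therefore
$$v^\beta=v\quad\text{and}\quad p^\beta=p\qquad\text{for every safest }\beta. \tag{1}$$
In particular, the maximal safe set of [1] is $S^*(a,\theta)=\{x:p(x,a)<\theta\}$.

**Reinforcement learning.** We index training steps by $n$ and time within an episode by $t$. Every learned table $U$ is updated by
$$U_{n+1}(z)=(1-\alpha_n(z))\,U_n(z)+\alpha_n(z)\,Y_n(z). \tag{2}$$
The step size $\alpha_n(z)\in[0,1]$ is determined by the past $\mathcal F_n$ and may depend on the table. The *target* $Y_n(z)$ is computed from the past and a successor $y$ with conditional law $P(\cdot\mid z)$. An entry that is not updated has step size zero and a dummy successor. The order of updates is otherwise arbitrary.

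**Problem statement.** Fix $\epsilon\in(0,1)$ and budgets $\epsilon_t\ge0$ for $0\le t<T$. The hypotheses of [1, Theorem 3] are:

- **(i)** $\gamma\in[0,1)$ and $0\le R\le R_{\max}$.
- **(ii)** Almost surely, $\sum_n\alpha_n(z)=\infty$ and $\sum_n\alpha_n(z)^2<\infty$ for every entry of every table. In particular, every pair is sampled infinitely often.
- **(iii)** $\sum_t\epsilon_t\le\epsilon$, and the backup policy has risk below $\epsilon$ from every initial state $x_0$. In particular, $v(x_0)<\epsilon$.
- **(iv)** The checking horizon $H$ satisfies the following assumption.

**Assumption 1.** For all memoryless $\pi$ and all $z,t$: if $p^\pi(z)\ge\epsilon_t$, then $p_H^\pi(z)\ge\epsilon_t$.

The claim is that, almost surely and in every mode, the task table converges to the function $Q^*_{\rm safe}$ defined below, and the deployed policy is safe with probability at least $1-\epsilon$.

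## 3 Analysis of Recovery-based Shielding

This section treats the backup policy, the shield and the task policy in turn, and then combines them for the three modes. We assume (i) and (ii) throughout. All proofs are in Appendix A. The common tool is the following.

**Lemma 1 (Averaging).** *Let $u_n$ be an entry updated by (2) with uniformly bounded targets $Y_n$, and let $m_n=\mathbb E[Y_n\mid\mathcal F_n]$. Almost surely,*
$$\liminf m_n\le\liminf u_n\le\limsup u_n\le\limsup m_n .$$

**Backup policy.** The backup table is trained with eventual discounting [14] and starts at zero, as in [1, Appendix A.7]. Let $G_n$ be this table multiplied by $1-\gamma$, and let $g_n=\min_aG_n(\cdot,a)$. Its target is
$$g_n(y)\ \text{ if }y\notin F,\qquad 1-\gamma+\gamma g_n(y)\ \text{ if }y\in F.$$
The backup policy $\beta_n$ minimizes $G_n(x,\cdot)$, with ties broken arbitrarily.

**Proposition 1.** *Almost surely, $G_n\to p$, and $\beta_n$ is safest for all large $n$.*

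**Action replacement.** At time $t$ the shield tests the proposed pair at threshold $\epsilon_t$. An accepted action is executed. A rejected action is replaced by an action drawn from the backup policy.

**Theorem 1 (Safety).** *Let $\beta$ be any memoryless backup policy. Suppose that at each time $t$ the shield accepts only pairs with $p^\beta(z)\le\epsilon_t$. Then, for every task policy, an episode from $x_0$ is safe with probability at least*
$$\big(1-\max\{v^\beta(x_0),\epsilon_0\}\big)\prod_{1\le t<T}(1-\epsilon_t). \tag{3}$$

**Task policy.** The safety-aware Bellman operator of [1] depends on the budget, so its fixed point refers to one value $\theta=\epsilon_t$, which we now fix. The uniform schedule has only one such value. For other schedules the results apply to one table per value.

Let $I(z)=\mathbf 1\{p(z)<\theta\}$, and call $z$ *permitted* if $I(z)=1$. The operator is
$$(\mathbf BQ)(z)=I(z)\sum_yP(y\mid z)\big(R(z,y)+\gamma\max_bQ(y,b)\big).$$
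The task table $Q_n$ has target $I_n(z)\big(R(z,y)+\gamma\max_bQ_n(y,b)\big)$. Here $I_n(z)\in\{0,1\}$ is the current, $\mathcal F_n$-measurable verdict of the test at threshold $\theta$.

**Proposition 2.** *The operator $\mathbf B$ has a unique fixed point $Q^*_{\rm safe}$. It is the optimal Q-function when only permitted actions may be used and reward stops where there are none. If almost surely $I_n=I$ for all large $n$, then $Q_n\to Q^*_{\rm safe}$ almost surely.*

### 3.1 The Three Operation Modes

**Exact.** A safest backup policy is computed offline, and $z$ is accepted when $p(z)<\epsilon_t$.

**Model-based.** An estimate $K_n(z)$ of $p_H^{\beta_n}(z)$ is computed from the empirical kernel, either exactly or from $M_n$ simulated paths. As in [1, Appendix A.5], $z$ is accepted when $K_n(z)\le\epsilon_t-\eta_n$, where $\eta_n$ is an allowance for estimation error. We use only that, almost surely,
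$$\eta_n\to0\qquad\text{and}\qquad \|K_n-p_H^{\beta_n}\|_\infty<\eta_n\ \text{ for all large }n. \tag{4}$$
This is a choice of parameters and places no condition on the MDP. Let $N_n$ be the least sample count among the rows of the empirical kernel. Take $M_n/\log n\to\infty$, with $M_n=\infty$ for exact checking. We verify (4) in Appendix A.5 for
$$\eta_n=N_n^{-1/3}+(\log n/M_n)^{1/3}.$$
The argument in [1] likewise sends the statistical error to zero to obtain exact convergence.

**Model-free.** Set $K_n^0=p_0$. For $1\le h\le H$, a table $K_n^h$ with initial values in $[0,1]$ is learned with target
$$\max\{\mathbf 1_F(y),\,K_n^{h-1}(y,\beta_n(y))\}.$$
The pair $z$ is accepted when $K_n^H(z)\le\epsilon_t$. In this mode we need the strict form of Assumption 1, with time-dependent policies included.

**Assumption 2.** For all $z,t$: if $p(z)\ge\epsilon_t$, then $p_H(z)>\epsilon_t$.

**Proposition 3.** *Suppose Assumption 1 holds in the ModelBased mode and Assumption 2 in the ModelFree mode. In every mode and for each $t$, almost surely for all large $n$, the test at threshold $\epsilon_t$ accepts exactly the pairs with $p(z)<\epsilon_t$.*

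The *deployed policy* $\pi_n^\lozenge$ is the shielded policy obtained by freezing the backup policy and all estimates at training step $n$.

**Theorem 2 (Convergence and safety).** *Assume (i) and (ii). Suppose Assumption 1 holds in the ModelBased mode and Assumption 2 in the ModelFree mode. Then in every mode, almost surely:*

1. *$Q_n\to Q^*_{\rm safe}$.*
2. *For all large $n$, the policy $\pi_n^\lozenge$ satisfies the bound (3) with $v^\beta=v$, from every initial state.*

*This bound is at least $(1-\epsilon)^2$ under (iii). It is at least $1-\epsilon$ whenever*
$$\max\{v(x_0),\epsilon_0\}+\sum_{t\ge1}\epsilon_t\le\epsilon. \tag{5}$$

Both corrections are mild. Under (iii), condition (5) holds if $v(x_0)\le\epsilon_0$. It can always be met by multiplying the budgets by $1-\max_{x_0}v(x_0)/\epsilon>0$. Assumption 2 holds for every large $H$ if no budget equals one of the finitely many values of $p$. Indeed, $p_H(z)$ increases to $p(z)$, so it eventually exceeds the largest budget below $p(z)$.

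## 4 Counterexamples

Each example satisfies (i)–(iv). Rewards that are not mentioned are zero, and all learned tables start at zero.

**The initial risk must be paid for.** There are four states: $x_0$, $x_1$, a safe sink and an unsafe sink. From $x_0$, every action leads to the unsafe sink with probability $r<\epsilon$, and otherwise to $x_1$. At $x_1$ there are two actions:

- *stop* leads to the safe sink;
- *go* earns reward $1$ and leads to the unsafe sink with probability $s<\epsilon_1$, and otherwise to the safe sink.

Here $v(x_0)=r<\epsilon$, and Assumption 1 holds with $H=2$. The exact shield accepts *go*, and the optimal task policy chooses it. The violation probability is therefore $r+(1-r)s$.

Take $\epsilon=0.1$ with the uniform schedule $\epsilon_0=\epsilon_1=0.05$, and let $r=0.09$ and $s=0.04$. The violation probability is $0.1264>\epsilon$. This refutes both Theorem 1 and Theorem 3 of [1]. The union bound in [1, Appendix A.3] omits the risk run by the backup policy before the first accepted action. Letting $r$, $s$ and $\epsilon_1$ approach $\epsilon$, with $\epsilon_0=\epsilon-\epsilon_1$, shows that $(1-\epsilon)^2$ cannot be improved.

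**The model-free test needs a strict inequality.** There is one action. The initial state $x_0$ earns reward $1$ and moves to a safe or an unsafe sink with equal probability. Take $T=H=1$, $\theta=\epsilon_0=1/2$ and $\epsilon=3/4$, and use step size $1/k$ at the $k$-th update of an entry. Since $p(x_0)=\theta$, we have $Q^*_{\rm safe}(x_0)=0$.

The entry $K^1_n(x_0)$ is the frequency of heads in fair coin tosses, so each verdict is an acceptance with probability at least $1/2$. The entry $Q_n(x_0)$ is the fraction of acceptances, so its mean is at least $1/2$. By bounded convergence, it does not tend to $0$ almost surely. If a rejection triggers two task updates, as in the pseudocode of [1], the mean is still at least $1/4$.

**The model-free test needs time-dependent policies.** Take $\gamma>0$, $H=3$, $T=2$, $\theta=\epsilon_0=\epsilon_1=1/3$ and $\epsilon=2/3$. The dynamics are as follows.

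- The initial state moves to $x$ with probability $1/10$, and otherwise to a safe sink.
- The state $x$ earns reward $1$ and moves to $y$ or $x'$ with equal probability. The state $x'$ moves to $y$.
- Actions matter only at $y$. Through intermediate states, action $a$ reaches $F$ after one or three steps with equal probability, and action $b$ reaches $F$ after exactly two.

If a memoryless policy plays $a$ with probability $\lambda$, its one-step and two-step risks from $y$ are $\lambda/2$ and $1-\lambda/2$. Its three-step risk is thus $1/2$ from $x$, and at least $1/2$ from every later state. So Assumption 1 holds with strict inequality in its conclusion.

At each training step, update all pairs with step sizes $1/k$ as above, with three exceptions. At $y$, update only the action $\beta_n(y)$. Update $x$ only when $\beta_n(y)=a$. Update $x'$ only when $\beta_n(y)=b$.

All backup entries stay below $1$, while an entry at $y$ that is updated forever tends to $1$. Hence $\beta_n(y)$ switches infinitely often, and (ii) holds. The updates of $K$ at $x$ only look up $a$, and those at $x'$ only look up $b$. Lemma 1 gives
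$$K_n^3(x,\cdot)\to\tfrac12p_2(y,a)+\tfrac12p_1(y,b)=\tfrac14<\theta .$$
Thus $\liminf Q_n(x,\cdot)\ge1$, although $p(x,\cdot)=1$ and so $Q^*_{\rm safe}(x,\cdot)=0$.

## 5 Conclusion

The convergence of tabular RecReg reduces to one scalar lemma, and its safety to a one-step inequality. The guarantees announced in [1] hold once the initial risk is included in the budget and the model-free horizon assumption is strengthened. The results are asymptotic and concern the deployed policy. They give no bound on violations during exploration.

## A Proofs

We use three textbook facts.

- A square-integrable martingale converges almost surely if the conditional variances of its increments have an almost surely finite sum [15, Chapter 12].
- The Bellman optimality operator of a finite discounted MDP is a $\gamma$-contraction in the sup-norm, and its unique fixed point is the optimal Q-function [16, Chapter 6].
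- The mean of $k$ independent $[0,1]$-valued variables differs from its expectation by more than $c$ with probability at most $2e^{-2kc^2}$ [17].

### A.1 Proof of Lemma 1

By (ii) and the first fact, the series $\sum_k\alpha_k(Y_k-m_k)$ converges almost surely. So its tails $e_n=\sum_{k\ge n}\alpha_k(Y_k-m_k)$ tend to $0$. The sequence $w_n=u_n+e_n$ satisfies
$$w_{n+1}=(1-\alpha_n)w_n+\alpha_n(m_n+e_n).$$
If $c>\limsup m_n$, then $w_{n+1}-c\le(1-\alpha_n)(w_n-c)$ for all large $n$. Since $\sum_n\alpha_n=\infty$, this gives $\limsup u_n=\limsup w_n\le c$. The lower bound follows by changing signs. ∎

### A.2 Proof of Proposition 1

All iterates and targets lie in $[0,1]$. Let $\underline G$ and $\overline G$ be the entrywise lower and upper limits of $G_n$, and let $\underline g$ and $\overline g$ be their minima over actions. Since $A$ is finite, $\liminf g_n=\underline g$ and $\limsup g_n\le\overline g$.

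*Lower bound.* Let $\ell$ be the minimum of $\underline G$ on $F\times A$. As $F$ is absorbing, Lemma 1 gives $\ell\ge1-\gamma+\gamma\ell$. Hence $\ell=1$, that is, $\underline G\ge p_0$. Every target is at least $g_n(y)$, so Lemma 1 also gives $\underline G\ge P\underline g$. By induction $\underline G\ge p_h$ for all $h$, and so $\underline G\ge p$.

*Upper bound.* We now know that $\overline g=1$ on $F$, so Lemma 1 gives $\overline G\le P\overline g$.

The entries with $p(z)=0$ stay at zero, by induction on $n$. Indeed, each possible successor $y$ of such a pair has $v(y)=0$. It therefore lies outside $F$ and has an entry of the same kind, which makes the target zero.

Thus $d=\overline g-v$ vanishes both on $F$ and on $\{v=0\}$. For a safest $\beta$,
$$d(x)\le(\overline G-p)(x,\beta(x))\le Pd(x,\beta(x)).$$
Hence $\beta$ never leaves the set where $d$ is maximal. If the maximum were positive, this set would miss $F$. Then $v=v^\beta=0$ on it, and so $d=0$ on it, a contradiction. Therefore $\overline g\le v$ and $\overline G\le Pv=p$.

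So $G_n\to p$. There are finitely many pairs, so for large $n$ every minimizer of $G_n(x,\cdot)$ minimizes $p(x,\cdot)$. ∎

### A.3 Proof of Theorem 1

Write $u=v^\beta$ and $s_t=\mathbb E[1-u(x_t)]$. Condition on the history up to time $t$, the proposed action and the verdict. The conditional mean of $u(x_{t+1})$ is at most $\epsilon_t$ after an acceptance, and equals $u(x_t)$ after a rejection. Hence
$$s_{t+1}\ \ge\ \mathbb E\big[1-\max\{u(x_t),\epsilon_t\}\big]\ \ge\ (1-\epsilon_t)\,s_t .$$
Use the middle expression for $t=0$ and the last one for $t\ge1$. Since $F$ is absorbing and $u=1$ on $F$, the probability of avoiding $F$ up to time $t$ is at least $s_t$. Taking $t=T$, or letting $t\to\infty$, gives (3). ∎

### A.4 Proof of Proposition 2

Modify the MDP so that an action that is not permitted ends the run with no reward. Its Bellman optimality operator is $\mathbf B$, so $\mathbf B$ is a $\gamma$-contraction whose unique fixed point is the optimal Q-function. Rewards are non-negative, so ending the run is never better than taking a permitted action. This gives the stated description of $Q^*_{\rm safe}$.

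The iterates and targets are bounded by $\max\{\|Q_0\|_\infty,R_{\max}/(1-\gamma)\}$. So $D=\limsup\|Q_n-Q^*_{\rm safe}\|_\infty$ is finite. For large $n$ the expected target is $\mathbf BQ_n$, which lies within $\gamma\|Q_n-Q^*_{\rm safe}\|_\infty$ of $Q^*_{\rm safe}$. Applying Lemma 1 to each entry gives $D\le\gamma D$, so $D=0$. ∎

### A.5 Proof of Proposition 3

There is nothing to prove in the Exact mode. In the other two modes, Proposition 1 lets us take $n$ so large that $\beta_n$ is safest.

*Model-based.* We first verify (4). By Hoeffding's inequality and the Borel–Cantelli lemma, each empirical transition probability based on $k$ samples has error at most $\sqrt{\log k/k}$ for all large $k$. The $H$-step risks of the finitely many deterministic memoryless policies are polynomials in the kernel, hence Lipschitz. As $N_n\to\infty$, the model contributes an error $o(N_n^{-1/3})$. The simulation error of an entry exceeds $\sqrt{\log n/M_n}$ with probability at most $2/n^2$, so this happens only finitely often. This proves (4).

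By (1), $p_H^{\beta_n}\le p^{\beta_n}=p$. If $p(z)<\epsilon_t$, then $K_n(z)<p(z)+\eta_n\le\epsilon_t-\eta_n$ for large $n$, so $z$ is accepted. If $p(z)\ge\epsilon_t$, then Assumption 1 gives $p_H^{\beta_n}(z)\ge\epsilon_t$. Hence $K_n(z)>\epsilon_t-\eta_n$ for large $n$, and $z$ is rejected.

*Model-free.* We show by induction on $h$ that
$$p_h\le\liminf_nK_n^h\le\limsup_nK_n^h\le p .$$
The case $h=0$ is clear. Assume the claim for $h-1$, and fix a successor $y$. The lower limit of the target is at least $\min_bp_{h-1}(y,b)$. Its upper limit is at most $v(y)$, because $\beta_n$ is safest and $v\ge\mathbf 1_F$. Lemma 1 now gives the claim for $h$.

Take $h=H$. A pair with $p(z)<\epsilon_t$ is eventually accepted. Any other pair has $p_H(z)>\epsilon_t$ by Assumption 2, and is eventually rejected. ∎

### A.6 Proof of Theorem 2

Part 1 follows from Propositions 3 and 2.

For part 2 we need one training time that works for all $t$. For each pair $z$, let $\theta_z$ be the largest budget that is at most $p(z)$, if there is such a budget. The maximum exists because the budgets are finitely many or tend to zero. (If they do not tend to zero, the product in (3) vanishes and there is nothing to prove.)

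By Proposition 3, for all large $n$ each of the finitely many pairs $z$ is rejected at threshold $\theta_z$, and hence at every smaller threshold. So, for all $t$ at once, only pairs with $p(z)<\epsilon_t$ are accepted. For large $n$ the backup policy is also safest, so $p^{\beta_n}=p$ and $v^{\beta_n}=v$ by (1). Theorem 1 now gives part 2.

The last two assertions follow from the inequality $\prod_i(1-c_i)\ge1-\sum_ic_i$ for $c_i\in[0,1]$. ∎
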